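\documentclass[11pt]{article}
\usepackage{algorithm,algorithmic}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Learning-Augmented Graph $k$-Clustering by Exchanging Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicted labels can make a hard clustering problem easy to approximate. Fan and Shin showed that, in any finite metric, labels with error rate $\alpha$ lead in polynomial time to a $(1+O(\alpha))$-approximation for $k$-median and a $(1+O(\sqrt{\alpha}))$-approximation for $k$-means, whatever the cluster sizes. We give a short, self-contained proof of their theorem for the same algorithm. The proof lets the true cluster and the set chosen by the algorithm exchange centers, and bounds the effect with one triangle inequality for vectors. It recovers their $k$-median constant exactly. For $k$-means, it lowers their factor $1+45\sqrt{\alpha}$ to $1+17\sqrt{\alpha}$ when $\alpha<1/8$, and gives an explicit factor for every $\alpha<1/2$.
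\end{abstract}

\section{Introduction}

The $k$-median and $k$-means problems ask for $k$ centers minimizing the sum of the distances, or of the squared distances, from the data points to their nearest centers. Both are NP-hard to approximate within some constant greater than one. \emph{Learning-augmented} clustering gets around this obstacle by giving the algorithm a predicted label for each point, with at most an $\alpha$ fraction of errors in each cluster.

For Euclidean data, \citet{ergun} introduced this model and obtained a $(1+O(\alpha))$-approximation for $k$-means when the clusters are large enough. \citet{gamlath} studied related models of noisy labels. \citet{nguyen} dropped the size requirement and handled both objectives for all $\alpha<1/2$, and \citet{cheng} gave a sampling algorithm for $k$-median in high dimensions.

\citet{fanshin} carried the model over to general metrics, such as shortest-path distances in graphs. Their main theorem gives a $(1+O(\alpha^{1/q}))$-approximation, where $q=1$ for $k$-median and $q=2$ for $k$-means. Most of their analysis is devoted to $q=2$, and we know of no other proof of that case in general metrics. Two features account for its length:
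\begin{enumerate}
\item It travels from the computed center to the true center through the centers of two auxiliary sets, which requires a separate stability lemma, used twice.
\item It estimates the correctly and incorrectly labeled parts of the true cluster separately, and each estimate produces cross terms that must be bounded and recombined.
\end{enumerate}
This paper reproves the theorem without either step.
\begin{enumerate}
\item \textbf{One Inequality for Both Objectives}: We compare the two centers directly, using a lemma whose proof takes a few lines (Lemma~\ref{lem:exchange}). Each value of $q$ then needs one short paragraph.
\item \textbf{Explicit Bounds on the Whole Range}: The $k$-means computation of \citet{fanshin} is completed for $\alpha<1/8$. Ours covers all $\alpha<1/2$, with a smaller constant.
\end{enumerate}
Their paper also contains a separate lower bound on query complexity, which we do not revisit.

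\subsection*{High-level Idea}

Let $P^*$ be a true cluster with center $c^*$. The algorithm picks a set $B$ that nearly coincides with $P^*$ and returns the best center $c$ of $B$. We want to move $P^*$ from $c^*$ to $c$ cheaply, but this move may lengthen every one of its distances by $D=d(c,c^*)$.

The remedy is to move $B$ from $c$ to $c^*$ at the same time. This second move cannot save anything, since $c$ is optimal for $B$, so it suffices to bound the combined increase in cost. A point belonging to both sets pays for one distance to $c$ and one to $c^*$, both before and after the exchange. Hence only the few points belonging to exactly one set are affected, each by at most $D$. Meanwhile, each of the many shared points already pays on the order of $D^q$. The vector of all these distances therefore changes by an $O(\alpha^{1/q})$ fraction of its $\ell_q$ norm.

\section{Preliminary}

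\subsection{Problem Definition}

Let $(V,d)$ be a metric space on $n$ points, for example a connected weighted graph with its shortest-path distances. For $q\in\{1,2\}$, the $k$-clustering problem asks for a set of centers attaining
\[
\OPT=\min_{C\subseteq V,\ |C|=k}\ \sum_{x\in V}\min_{c\in C}d(x,c)^q .
\]
A solution with fewer than $k$ distinct centers can be completed arbitrarily without raising its cost.

\subsection*{Useful Notations}
\begin{itemize}
\item $\cost(X,p)=\sum_{x\in X}d(x,p)^q$ is the cost of serving $X\subseteq V$ from $p\in V$.
\item A \emph{center} of $X$ is any $p\in V$ minimizing $\cost(X,p)$.
\item $X\sd Y$ is the set of points lying in exactly one of $X$ and $Y$.
\end{itemize}

\subsection*{Learning-Augmented Setting}

There is an unknown partition $P_1^*,\dots,P_k^*$ of $V$ into \emph{true clusters}, with centers $c_1^*,\dots,c_k^*$, such that
\begin{equation}\label{eq:reference}
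\sum_{i=1}^k\cost(P_i^*,c_i^*)\le(1+\alpha)\,\OPT .
\end{equation}
A predictor $\Pi$ supplies a partition $P_1,\dots,P_k$ of $V$. It has \emph{label error rate} $\lambda$ if $|P_i\setminus P_i^*|\le\lambda|P_i|$ and $|P_i^*\setminus P_i|\le\lambda|P_i^*|$ for every $i$. When $\lambda\le\alpha$, this implies
\begin{equation}\label{eq:overlap}
|P_i\cap P_i^*|\ge(1-\alpha)\max(|P_i|,|P_i^*|).
\end{equation}
Nothing else is assumed about the cluster sizes or the locations of the mislabeled points.

\section{Learning-Augmented \texorpdfstring{$k$}{k}-Clustering Algorithm}

We analyze the algorithm of \citet{fanshin}. As in their analysis, the subset used for $q=2$ is taken inside the predicted cluster. We round its size up to an integer and allow ties to be broken arbitrarily.

\medskip
\noindent Comparison with Prior Work:
Choosing the cheapest large subset is the least trimmed squares rule \citep{rousseeuw}, which \citet{nguyen} apply to each coordinate. We retain two observations from \citet{nguyen} and \citet{fanshin}: this subset costs no more than the true cluster, and a large overlap keeps two centers close. For $q=1$, cancelling the shared points is a known step \citep{fanshin,cheng}, and the factor $1+4\alpha/(1-2\alpha)$ also appears in the robustness bound for the $1$-median of \citet{barak}. The effect of letting two single points exchange centers is the subject of the quadruple inequalities of \citet{schotz}. Our contribution is to exchange the centers of the two whole sets and measure the change in one norm, which makes $q=2$ nearly as short as $q=1$. No result from these papers is assumed below.

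\begin{algorithm}[H]
\caption{Learning-augmented $k$-clustering \citep{fanshin}}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE{Predicted clusters $P_1,\dots,P_k$, error bound $\alpha$, exponent $q\in\{1,2\}$}
\FOR{$i=1$ to $k$}
\STATE{Set $m_i=|P_i|$ if $q=1$, and $m_i=\lceil(1-\alpha)|P_i|\rceil$ if $q=2$.}
\STATE{Choose $(B_i,c_i)$ minimizing $\cost(B,c)$ over all $c\in V$ and $B\subseteq P_i$ with $|B|=m_i$.}
\ENDFOR
\STATE{\textbf{Return} $c_1,\dots,c_k$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $q\in\{1,2\}$ and $0<\alpha<\frac12$, and suppose that $\Pi$ has label error rate $\lambda\le\alpha$. In every finite metric space, Algorithm~\ref{alg:main} runs in polynomial time and is a $(1+O(\alpha^{1/q}))$-approximation. More precisely, for every $i$,
\begin{equation}\label{eq:percluster}
\cost(P_i^*,c_i)\le\bigl(1+f_q(\alpha)\bigr)\cost(P_i^*,c_i^*),
\end{equation}
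and the output costs at most $(1+\alpha)(1+f_q(\alpha))\,\OPT$, where
\[
f_1(\alpha)=\frac{4\alpha}{1-2\alpha},\qquad
f_2(\alpha)=4\eta+2\eta^2,\qquad
\eta=\sqrt{\frac{6\alpha}{1-2\alpha}} .
\]
\end{theorem}

The function $f_1$ is the one in Lemma~3.3 of \citet{fanshin}. For $\alpha<1/8$ we have $\eta\le\sqrt{8\alpha}<1$, so $f_2(\alpha)\le6\eta<17\sqrt\alpha$, compared with $45\sqrt\alpha$ in the proof of their Lemma~3.4. As in their bounds, the constant in $O(\cdot)$ is uniform as long as $\alpha$ stays away from $1/2$. Section~\ref{sec:lower} shows that the algorithm cannot avoid this dependence on $1-2\alpha$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound what it costs two sets to exchange the points that serve them.

\begin{lemma}[Exchange]\label{lem:exchange}
For all $X,Y\subseteq V$ and $a,b\in V$,
\[
\bigl(\cost(X,b)+\cost(Y,a)\bigr)^{1/q}
\le\bigl(\cost(X,a)+\cost(Y,b)\bigr)^{1/q}+|X\sd Y|^{1/q}\,d(a,b).
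\]
\end{lemma}

\begin{proof}
Let the vector $u$ list the distances from the points of $X$ to $a$ and from the points of $Y$ to $b$. Let $v$ list those from $X$ to $b$ and from $Y$ to $a$. A point $x\in X\cap Y$ contributes the same two numbers, $d(x,a)$ and $d(x,b)$, to both lists. A point of $X\sd Y$ contributes one number to each list, and these differ by at most $d(a,b)$. Ordering the entries to match, we get $\|v-u\|_q\le|X\sd Y|^{1/q}d(a,b)$. The claim follows from $\|v\|_q\le\|u\|_q+\|v-u\|_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$, omit it from the notation, and write
\[
A=\cost(P^*,c),\qquad A^*=\cost(P^*,c^*),\qquad M=\cost(B,c),\qquad D=d(c,c^*).
\]
The choice of $c$ gives $M\le\cost(B,c^*)$. Applying Lemma~\ref{lem:exchange} to $(X,a)=(P^*,c^*)$ and $(Y,b)=(B,c)$ therefore yields
\begin{equation}\label{eq:key}
(A+M)^{1/q}\le(A^*+M)^{1/q}+|B\sd P^*|^{1/q}D .
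\end{equation}
Let $N=\max(|P|,|P^*|)$. By \eqref{eq:overlap}, $2|P\cap P^*|\ge(2-2\alpha)N\ge|P|+(1-2\alpha)|P^*|$, so
\begin{equation}\label{eq:count}
|P\sd P^*|=|P|+|P^*|-2|P\cap P^*|\le2\alpha|P^*| .
\end{equation}

\medskip\noindent
Case 1: $q=1$. Here $B=P$. Summing $D\le d(x,c)+d(x,c^*)$ over $x\in P^*$ gives $|P^*|D\le A+A^*$. Hence \eqref{eq:key} and \eqref{eq:count} give
\[
A\le A^*+2\alpha(A+A^*),
\]
which rearranges to \eqref{eq:percluster}.

\medskip\noindent
Case 2: $q=2$. By \eqref{eq:overlap}, $P\cap P^*$ has a subset of size $\lceil(1-\alpha)|P|\rceil$. Paired with $c^*$, this subset is a candidate in the minimization, so $M\le A^*$. Since $B$ omits at most $\alpha N$ points of $P$, \eqref{eq:count} and \eqref{eq:overlap} give
\[
|B\sd P^*|\le3\alpha N,\qquad |B\cap P^*|\ge(1-2\alpha)N .
\]
Summing $D^2\le2d(x,c^*)^2+2d(x,c)^2$ over $x\in B\cap P^*$ gives $(1-2\alpha)ND^2\le2(A^*+M)$, and thus $|B\sd P^*|D^2\le\eta^2(A^*+M)$. Now \eqref{eq:key} gives $A+M\le(1+\eta)^2(A^*+M)$, so
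\[
A-A^*\le(2\eta+\eta^2)(A^*+M)\le(4\eta+2\eta^2)A^*,
\]
which is \eqref{eq:percluster}.

\medskip
In both cases the output costs at most $\sum_i\cost(P_i^*,c_i)$, so \eqref{eq:percluster} and \eqref{eq:reference} give the approximation ratio. As for the running time, a best set $B$ for a fixed $c\in V$ consists of the $m_i$ points of $P_i$ nearest to $c$. Sorting once for each pair $(i,c)$ takes $O(n^2\log n)$ time in total, once the pairwise distances are known.
\end{proof}

\section{Lower Bound Near \texorpdfstring{$\alpha=1/2$}{alpha = 1/2}}\label{sec:lower}

Both $f_1$ and $f_2$ grow like $1/(1-2\alpha)$ as $\alpha\to1/2$. The following example, which is not needed for Theorem~\ref{thm:main}, shows that this growth belongs to the algorithm and is not a loss in our analysis.

\begin{proposition}
Let $q\in\{1,2\}$, let $t\ge3$ be an integer, and let $\alpha=t/(2t+1)$. There is an instance with $k=2$ and label error rate $\alpha$ on which Algorithm~\ref{alg:main} has approximation ratio at least $t-1=\Omega(1/(1-2\alpha))$.
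\end{proposition}

\begin{proof}
For the moment allow points to coincide, and place them on the real line in the following numbers.
\[
\begin{array}{c|ccc}
 & \text{at }0 & \text{at }3 & \text{at }7\\ \hline
P_1^* & 2t-1 & 2 & 0\\
P_2^* & 0 & 0 & 2t+1\\
P_1 & t-1 & 2 & t\\
P_2 & t & 0 & t+1
\end{array}
\]
Each set has $2t+1$ points and $|P_i\cap P_i^*|=t+1$, so the error rate is $\alpha$. The true clustering, with centers at $0$ and $7$, is optimal and costs $2\cdot3^q$.

For $q=1$, the unique median locations of $P_1$ and $P_2$ are $3$ and $7$. For $q=2$, the algorithm keeps $t+1$ points of each predicted cluster. Centers at $0,3,7$ then cost $18,\ 9(t-1),\ 16$ for $P_1$, and $49,\ 9t+16,\ 0$ for $P_2$, so both centers go to $7$. In neither case is there a center at $0$. The output thus costs at least $(2t-1)3^q$, a ratio of at least $t-\frac12$.

Each of these choices of location wins strictly. A sufficiently small perturbation therefore makes the points distinct, giving a weighted path on which the true clustering is still optimal and the ratio is at least $t-1$.
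\end{proof}

\end{document}
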